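\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\RE{\mathbb{R}}
\newcommand\ACal{\mathcal{A}}
\newcommand\BCal{\mathcal{B}}
\newcommand\ECal{\mathcal{E}}
\newcommand\ICal{\mathcal{I}}
\newcommand\KCal{\mathcal{K}}
\newcommand\PCal{\mathcal{P}}
\newcommand\SCal{\mathcal{S}}
\newcommand\UCal{\mathcal{U}}
\newcommand\VCal{\mathcal{V}}
\newcommand\e{\mathrm{e}}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{The number of plants needed for min-max piecewise constant control of time-invariant multi-model linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-max linear-quadratic problem with piecewise constant controls is solved, for a finite set of plants, by a Riccati equation that stacks all of them. We determine how many plants have to be kept to reach accuracy $\varepsilon$. For time-invariant problems with $m$ inputs, a fixed horizon and a fixed bound on the data, the worst-case number is asymptotic to $\frac{m(m+2)}{4}\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For equally spaced switching times the constant becomes $m/2$. The upper bounds hold for finite and infinite sets of plants, and depend neither on the state dimension nor on the number of switches. For a finite set, the plants are selected by adding a small quadratic term to the usual maximization over the simplex. The lower bounds come from explicit families whose order depends only on $m$.
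\end{abstract}

\section{Introduction}

In multi-model control one input has to serve every plant of a given family, and it is judged by the largest cost that it produces. For finite families and linear-quadratic (LQ) costs, the robust maximum principle reduces this problem to an ordinary LQ problem with a weighted cost~\cite{BP}. Miranda, Casta\~nos and Poznyak~\cite[Theorem~1]{MCP} obtained the corresponding result for piecewise constant inputs with non-uniform switching times, as found in networked control. Their solution consists of a discrete-time Riccati equation, a maximization over a simplex of weights, and a complementary slackness condition. The order of the equation is the state dimension times the number of plants. It is therefore very large for a family obtained by gridding several parameters, and the result does not apply to a continuum of plants.

Infinite families have been studied by Vinter~\cite{Vinter} and Scagliotti~\cite{Scagliotti}, who derive necessary conditions through finite subfamilies. The convergence proved in~\cite{Scagliotti} for control-affine systems is qualitative. Remark~5 of that paper asks for a rate, and points out that nets of the parameter set grow exponentially with its dimension. Local reduction methods~\cite{Zagorowska} avoid nets by adding worst-case plants one at a time, and in the reported examples they retain few of them.

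Two general bounds on the number of relevant plants are available. By Helly's theorem, a convex min-max problem over a compact family is determined by one more member than it has decision variables~\cite{Levin}; see~\cite{Ganguly} for a recent use of this type of reduction in control. With $m$ inputs and $N$ sampling intervals this gives $mN+1$ plants, a number that grows as the sampling is refined. The Frank--Wolfe method reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ plants~\cite{Clarkson}, and for general convex quadratic costs this order is optimal~\cite{BC}. It is the best earlier bound known to us that is free of $N$, of the state dimension and of the size of the family.

\paragraph*{Main Contribution.}
Theorem~\ref{th:main} extends the theorem of~\cite{MCP} by a parameter $\lambda\ge0$, the original statement being the case $\lambda=0$. A suitable positive $\lambda$ costs at most $\lambda$ in performance and forces all but a few weights to vanish. Theorem~\ref{th:sharp} shows that, for time-invariant problems with a fixed horizon and a fixed bound on the data, the number of plants that is sufficient, and in the worst case necessary, is
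\begin{equation}\label{eq:law}
 \Big(\frac{\kappa}{4}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\;,\qquad
 \kappa=\begin{cases} m(m+2) & \text{for arbitrary switching times,}\\ 2m & \text{for uniform switching times.}\end{cases}
\end{equation}
Thus $1/\varepsilon$ is replaced by a sublogarithmic quantity with an exact constant, and non-uniform switching turns a linear dependence on $m$ into a quadratic one.

Several ingredients are borrowed. Combining low-dimensional approximation with Carath\'eodory's argument is familiar from mixture models~\cite{GV} and positive quadrature~\cite{HOL}. Bounding a support through second-order conditions for a nonconvex penalty is an idea from sparse estimation~\cite{CXY}. The algorithm of Section~\ref{sec:alg} is a Frank--Wolfe iteration with a pruning step. What is new is the exact count of the dimensions that matter in the sampled LQ problem (Lemma~\ref{lem:width}), and the families of Section~\ref{sec:ex}, which attain this count.

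\section{Problem Formulation}

Let $\ACal$ be a nonempty index set, finite or not, and consider the plants
\begin{equation}\label{eq:sys}
 \dot x^\alpha=A^\alpha(t)x^\alpha+B^\alpha(t)u\;,\quad x^\alpha(0)=x_0\;,\quad \alpha\in\ACal\;,\quad t\in[0,1]\;,
\end{equation}
with $x^\alpha(t)\in\RE^n$ and $u(t)\in\RE^m$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. We also put $\ICal u(t)=\int_0^tu$, with adjoint $\ICal^*u(t)=\int_t^1u$.

\subsection{Admissible Controls}

A switching sequence $\delta$ is a given partition $0=t_0<\dots<t_N=1$. It is \emph{uniform} if $t_k=k/N$. The space $\UCal$ of admissible controls consists of the functions that take a constant value $v_k\in\RE^m$ on each $[t_k,t_{k+1})$. The orthogonal projection $\PCal$ onto $\UCal$ replaces a function by its mean on each of these intervals. The symbol $\nabla$ denotes the gradient in $\UCal$, that is, the projection of the $L^2$ gradient.

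\subsection{Problem Statement}

The cost of the plant $\alpha$ is
\[
 J^\alpha(u)=\frac12x^\alpha(1)^\top Gx^\alpha(1)+\frac12\int_0^1\big(x^{\alpha\top}Q(t)x^\alpha+u^\top R(t)u\big)\,\mathrm dt\;.
\]
Throughout, the coefficients are measurable, the weights are symmetric, and
\begin{equation}\label{eq:bounds}
 G,\,Q(t)\ge0\;,\quad R(t)\ge I\;,\quad |x_0|,\,|G|,\,|Q(t)|,\,|R(t)|,\,|A^\alpha(t)|,\,|B^\alpha(t)|\le L
\end{equation}
for a fixed $L\ge16$. Any finite-horizon problem with uniformly bounded data and uniformly positive $R$ takes this form after scaling time and cost. The problem is \emph{time-invariant} if $A^\alpha$, $B^\alpha$, $Q$ and $R$ are constant.

The worst-case cost $J=\sup_\alpha J^\alpha$ is finite, and $J-\frac12\|\cdot\|^2$ is convex. Hence $J$ has a unique minimizer $u^*$ in $\UCal$. Let $V^*=J(u^*)$.

Let $\SCal$ be the set of finitely supported probability vectors on $\ACal$. We say that $\mu\in\SCal$ \emph{uses} the plants with $\mu_\alpha>0$. Put $J_\mu=\sum_\alpha\mu_\alpha J^\alpha$, let $u_\mu$ be its minimizer in $\UCal$, and let $V(\mu)=J_\mu(u_\mu)$.

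These objects are computed as in~\cite{MCP}. Stack the states $x^\alpha(t_k)$ of the plants used by $\mu$ into a vector $\mathbf x_k$. Integration over the sampling intervals gives $\mathbf x_{k+1}=\mathbf\Phi_k\mathbf x_k+\mathbf\Gamma_kv_k$ and
\[
 J_\mu=\frac12\mathbf x_N^\top\mathbf G\mathbf x_N+\frac12\sum_{k=0}^{N-1}\big(\mathbf x_k^\top\mathbf\Pi_k\mathbf x_k+2v_k^\top\mathbf\Theta_k\mathbf x_k+v_k^\top\mathbf\Psi_kv_k\big)\;,
\]
where the cost matrices are linear in $\mu$ and $\mathbf\Psi_k>0$. By dynamic programming, $V(\mu)=\frac12\mathbf x_0^\top\mathbf P_0(\mu)\mathbf x_0$ and $u_\mu$ has the values $v_k=-\mathbf K_k\mathbf x_k$, where $\mathbf P_N=\mathbf G$ and
\begin{equation}\label{eq:ric}
\begin{split}
 \mathbf K_k&=(\mathbf\Psi_k+\mathbf\Gamma_k^\top\mathbf P_{k+1}\mathbf\Gamma_k)^{-1}(\mathbf\Theta_k+\mathbf\Gamma_k^\top\mathbf P_{k+1}\mathbf\Phi_k)\;,\\
 \mathbf P_k&=\mathbf\Pi_k+\mathbf\Phi_k^\top\mathbf P_{k+1}\mathbf\Phi_k-(\mathbf\Theta_k+\mathbf\Gamma_k^\top\mathbf P_{k+1}\mathbf\Phi_k)^\top\mathbf K_k\;.
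\end{split}
\end{equation}
If $\mu$ uses $K$ plants, this equation has order $nK$.

We measure the quality of $\mu$ against the \emph{whole} family by
\[
 \gap(\mu)=J(u_\mu)-V(\mu)\;.
\]
Strong convexity of $J$ and $J_\mu$, together with $J_\mu(u^*)\le V^*$, gives
\begin{equation}\label{eq:errors}
 J(u_\mu)-V^*\ge\tfrac12\|u_\mu-u^*\|^2\;,\qquad V^*-V(\mu)\ge\tfrac12\|u_\mu-u^*\|^2\;.
\end{equation}
The two left-hand sides add up to $\gap(\mu)$. So an upper bound on the gap bounds the loss of performance, the error in the value and the squared error in the control. A lower bound on $\|u_\mu-u^*\|$ bounds all of them from below. The problem is to make the gap small with as few plants as possible.

\section{Solution with Few Plants}

\subsection{Effective dimension of the multi-model gradients}

Fix $\mu\in\SCal$ and apply $u=u_\mu$ to any plant $\alpha\in\ACal$. Let $p^\alpha$ be the adjoint state, with $p^\alpha(1)=Gx^\alpha(1)$. Then $\nabla J^\alpha(u)=\PCal(Ru+g^\alpha)$, where $z=(x^\alpha,p^\alpha)$ and $g^\alpha$ satisfy
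\begin{equation}\label{eq:ham}
\begin{gathered}
 \dot z=\mathsf Hz+\mathsf Bu\;,\qquad g^\alpha=\mathsf Cz\;,\\
 \mathsf H=\begin{bmatrix}A^\alpha&0\\-Q&-A^{\alpha\top}\end{bmatrix},\quad
 \mathsf B=\begin{bmatrix}B^\alpha\\0\end{bmatrix},\quad
 \mathsf C=\begin{bmatrix}0&B^{\alpha\top}\end{bmatrix}.
\end{gathered}
\end{equation}
From $\frac12\|u\|^2\le J_\mu(0)\le L^3\e^{2L}$ we get $\|u\|\le L^2\e^L$. Gronwall's inequality then gives $|x^\alpha|\le2L^3\e^{2L}$ and $|p^\alpha|\le4L^4\e^{3L}$. Consequently
\begin{equation}\label{eq:Z}
 |z(t)|\le Z:=5L^4\e^{3L}\;,\qquad J^\alpha(u_\mu)\le c_0\;,\qquad\|\nabla J^\alpha(u_\mu)\|^2\le c_0\;,
\end{equation}
with $c_0$ depending only on $L$.

We say that the problem \emph{has width} $(D,\sigma)$ if for every $\mu\in\SCal$ there is a subspace of $\UCal$, of dimension at most $D$, whose distance to $\PCal g^\alpha$ is at most $\sigma$ for all $\alpha\in\ACal$. The subspace may depend on $\mu$.

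\begin{lemma}\label{lem:width}
Let $d\ge0$ be an integer.
\begin{enumerate}
\item[(a)] A time-invariant problem has width $\big(m(m+2)d,\;LZ(2L)^{2d}/(2d)!\big)$.
\item[(b)] A time-invariant problem with uniform $\delta$ has width $\big(2md,\;(2c_1)^{2d+1}/(2d)!\big)$, where $c_1=LZ+2L^2$.
\item[(c)] Suppose that all $A^\alpha$, $B^\alpha$ and $Q$ extend holomorphically, with norm at most $L$, to the interior of a fixed ellipse with foci $0$ and $1$. Then the problem has width $(md+m^2d^2,\;C\varrho^{-d})$, where $C$ and $\varrho>1$ depend only on $L$ and the ellipse.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Iterating $z=z(0)+\mathsf B\ICal u+\mathsf H\ICal z$ gives, for every $r\ge0$,
\begin{equation}\label{eq:taylor}
 g^\alpha=\sum_{j<r}\mathsf{CH}^jz(0)\frac{t^j}{j!}+\sum_{j<r}\mathsf{CH}^j\mathsf B\,\ICal^{j+1}u+\mathsf{CH}^r\ICal^rz\;.
\end{equation}
The last term is bounded by $LZ(2L)^rt^r/r!$. Take $r=2d$. The first sum lies in a space of polynomials of dimension $2md$.

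For the second sum let $\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. Then $\mathsf C=\mathsf B^\top\Omega$ and $\mathsf H^\top\Omega=-\Omega\mathsf H$, whence
\[
 (\mathsf{CH}^j\mathsf B)^\top=(-1)^{j+1}\mathsf{CH}^j\mathsf B\;.
\]
So $d$ of these $m\times m$ matrices are symmetric and $d$ are skew-symmetric. The functions $\ICal^{j+1}u$ do not depend on $\alpha$. As $\alpha$ varies, the second sum therefore stays in a space of dimension at most $d\frac{m(m+1)}2+d\frac{m(m-1)}2=dm^2$. Applying $\PCal$ increases neither dimensions nor distances.

(b) Let $h=1/N$. Let $\VCal_r\subset\UCal$ consist of the controls for which $v_k$ is a polynomial in $k$ of degree less than $r$, with $\VCal_0=\{0\}$. If $2d\ge N$, then $\VCal_{2d}=\UCal$ and there is nothing to prove.

We first note that $\PCal\ICal^j\VCal_r\subset\VCal_{r+j}$. Indeed, extend $w\in\VCal_r$ to $[0,\infty)$ by its polynomial formula, and let $\Delta$ be the forward difference with step $h$. Since $\Delta^rw=0$, the function $\Delta^r\ICal^jw$ is a polynomial of degree less than $j$. Thus $\Delta^{r+j}\ICal^jw=0$, and $\Delta$ commutes with averaging over the cells.

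We claim that for $0\le r\le N$ each of the functions $\PCal g^\alpha$ and $u$ differs from some element of $\VCal_r$ by at most
\begin{equation}\label{eq:claim}
 c_1^{r+1}(t+rh)^r/r!\qquad\text{at every }t\in[0,1)\;.
\end{equation}
Optimality of $u=u_\mu$ means that $u=-R^{-1}\sum_\alpha\mu_\alpha\PCal g^\alpha$, and $|R^{-1}|\le1$. For each $r$ it is therefore enough to treat $\PCal g^\alpha$. The case $r=0$ follows from~\eqref{eq:Z}.

For $r\ge1$, replace $u$ in the $j$-th term of~\eqref{eq:taylor} by its approximation from $\VCal_{r-1-j}$, and drop the remainder. The projection of the resulting function belongs to $\VCal_r$. Since $c_1\ge4L$, the error before projection is at most
\[
 \Big(LZ(2L)^r+L^2\sum_{j<r}(2L)^jc_1^{r-j}\Big)\frac{(t+(r-1)h)^r}{r!}\le c_1^{r+1}\frac{(t+(r-1)h)^r}{r!}\;.
\]
After projection the same bound holds with $t+h$ in place of $t$. This proves~\eqref{eq:claim}. Now take $r=2d$ and use $t+rh\le2$.

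(c) Let $Y$ be the fundamental matrix of $\mathsf H$ with $Y(0)=I$, so that
\[
 g^\alpha=\mathsf CY\big(z(0)+\ICal(Y^{-1}\mathsf Bu)\big)\;.
\]
The matrices $\mathsf CY$ and $Y^{-1}\mathsf B$ are holomorphic and uniformly bounded inside the ellipse. By Cauchy's estimate their Chebyshev coefficients decay geometrically in norm. Truncating both series below degree $d$ changes $g^\alpha$ by at most $C\varrho^{-d}$. Each of the $m$ components of the result is a combination of the functions $t^i$ and $t^i\ICal(t^ju_l)$, with $i,j<d$ and $1\le l\le m$.
\end{proof}

\subsection{Reduced Riccati equation, relaxed slackness}

For $\lambda\ge0$ define
\begin{equation}\label{eq:F}
 F(\mu)=\frac12\mathbf x_0^\top\mathbf P_0(\mu)\mathbf x_0+\frac\lambda2\sum_\alpha\mu_\alpha^2\;,\qquad\mu\in\SCal\;.
\end{equation}

\begin{theorem}\label{th:main}
Assume~\eqref{eq:bounds} and let $\ACal$ be finite. Then $F$ attains its maximum on $\SCal$, and every local maximizer $\mu$ has the following properties.
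\begin{enumerate}
\item[(i)] The control $u_\mu$ given by~\eqref{eq:ric} satisfies
\begin{equation}\label{eq:slack}
 0\le J(u_\mu)-J^\alpha(u_\mu)\le\lambda\mu_\alpha\qquad\text{whenever }\mu_\alpha>0\;.
\end{equation}
In particular, $\gap(\mu)\le\lambda$.
\item[(ii)] If the problem has width $(D,\sigma)$ and $\lambda>(D+2)\sigma^2$, then $\mu$ uses at most $D+1$ plants.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:sharp}
Consider the time-invariant problems that satisfy~\eqref{eq:bounds}, either with arbitrary switching sequences and $\kappa=m(m+2)$, or with uniform switching sequences and $\kappa=2m$. There is a constant $C$, depending only on $m$ and $L$, such that the following holds for every integer $K\ge1$.
\begin{enumerate}
\item[(i)] For every such problem, whatever $n$, $N$ and $\ACal$ are, some $\mu\in\SCal$ uses at most $K$ plants and satisfies
\[
 \gap(\mu)\le C^{K}K^{-4K/\kappa}\;.
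\]
\item[(ii)] There is such a problem, with $\ACal$ finite and $N\le CK$, in which every $\mu\in\SCal$ that uses at most $K$ plants satisfies
\[
 \|u_\mu-u^*\|^2\ge C^{-K}K^{-4K/\kappa}\;.
\]
It has $n=7m+5$ in the first case and $n=3$ in the second.
\end{enumerate}
Consequently, for fixed $m$ and $L$ and $\varepsilon\to0$, the least number of plants with which $\gap(\mu)\le\varepsilon$ can be achieved in all these problems is given by~\eqref{eq:law}. The same is true if the gap is replaced by $J(u_\mu)-V^*$, by $V^*-V(\mu)$ or by $\|u_\mu-u^*\|^2$.
\end{theorem}

\begin{remark}
For $\lambda=0$, Theorem~\ref{th:main} gives $u_\mu=u^*$ and exact complementary slackness, which is~\cite[Theorem~1]{MCP}.
\end{remark}

\begin{remark}
Theorem~\ref{th:sharp} also describes the best subfamilies. The exact min-max control of a subfamily of $K$ plants has the form $u_\mu$, so (ii) applies to it. Conversely, let $u'$ and $V'$ be the min-max control and value of the subfamily used by the vector $\mu$ in (i). Then $V(\mu)\le V'$, and strong convexity gives $\frac12\|u'-u^*\|^2\le V^*-V'\le\gap(\mu)$. For time-invariant LQ problems and well-chosen subfamilies, this is a rate of the kind asked for in~\cite{Scagliotti}, and it does not involve the number of uncertain parameters.
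\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $F$ is continuous, as is seen by writing~\eqref{eq:ric} with all the plants stacked. So it has a maximum. For $\mu,\nu\in\SCal$ put
\[
 F_\mu(\nu)=J_\nu(u_\mu)-\frac12\|\nabla J_\nu(u_\mu)\|^2+\frac\lambda2|\nu|^2\;.
\]
This is a quadratic function of $\nu$. The Hessian of $J_\nu$ is at least the identity, and $\nabla J_\mu(u_\mu)=0$. Hence
\begin{equation}\label{eq:minorant}
 F_\mu(\nu)\le F(\nu)\;,\qquad F_\mu(\mu)=F(\mu)\;.
\end{equation}
A local maximizer $\mu$ of $F$ is thus a local maximizer of $F_\mu$.

(i) The partial derivative of $F_\mu$ with respect to $\nu_\alpha$ at $\nu=\mu$ is $J^\alpha(u_\mu)+\lambda\mu_\alpha$. If $\mu_\alpha>0$, weight can be moved from $\alpha$ to any $\beta$, so
\[
 J^\beta(u_\mu)+\lambda\mu_\beta\le J^\alpha(u_\mu)+\lambda\mu_\alpha\;.
\]
This gives~\eqref{eq:slack}. Averaging with the weights $\mu_\alpha$ gives $\gap(\mu)\le\lambda|\mu|^2\le\lambda$.

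(ii) Take any $D+2$ plants and write $\PCal g^\alpha=e^\alpha+r^\alpha$, where the $e^\alpha$ lie in a space of dimension at most $D$ and $\|r^\alpha\|\le\sigma$. There is a unit vector $w$, supported on these plants, with $\sum w_\alpha=0$ and $\sum w_\alpha e^\alpha=0$. The common term $\PCal Ru_\mu$ of the gradients cancels, and therefore
\begin{equation}\label{eq:direction}
 \Big\|\sum_\alpha w_\alpha\nabla J^\alpha(u_\mu)\Big\|^2=\Big\|\sum_\alpha w_\alpha r^\alpha\Big\|^2\le(D+2)\sigma^2<\lambda\;.
\end{equation}
So $F_\mu$ is strictly convex along every line with direction $w$. If $\mu$ used these $D+2$ plants, then $\mu\pm sw$ would belong to $\SCal$ for small $s$, and $\mu$ could not be a local maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Here $C$ denotes constants that depend only on $m$ and $L$.

(i) Let $d=\lfloor(K-1)/\kappa\rfloor$ and $D=\kappa d\le K-1$. By Lemma~\ref{lem:width}(a) or (b), the problem has width $(D,\sigma)$ with $\sigma=C^{d+1}/(2d)!$. Take $\lambda=(D+3)\sigma^2$. Theorem~\ref{th:main} for finite $\ACal$, or Proposition~\ref{prop:alg} below for any $\ACal$, gives a vector $\mu$ that uses at most $K$ plants and has $\gap(\mu)\le4\lambda$. The bound follows from $(2d)!\ge K^{2d}\e^{-K}$ and $d\ge K/\kappa-1$.

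(ii) Let $d=\lfloor K/\kappa\rfloor+1$, so that $d\le K<\kappa d$. Examples~\ref{ex:uniform} and~\ref{ex:general} provide problems of the stated orders, with $\kappa d$ plants and $N\le Cd$, in which $\|u_\mu-u^*\|\ge(Cd)^{-2d}$ as soon as one plant is not used. It remains to note that $(Cd)^{4d}\le(CK)^{4K/\kappa+4}$.

By (i), (ii) and~\eqref{eq:errors}, the logarithm of the worst-case error with $K$ plants is $-(4/\kappa)K\log K+O(K)$ for each of the four error measures. Solving for $K$ gives~\eqref{eq:law}.
\end{proof}

\begin{remark}
The upper bound is explicit. Since $(2L)^{2d}/(2d)!\le\e^{4L}4^{-d}$, the same argument shows that in a time-invariant problem $m(m+2)d+1$ plants give
\[
 \gap(\mu)\le100\,\big(m(m+2)d+3\big)L^{10}\e^{14L}\,16^{-d}\;.
\]
For $\varepsilon\le1$, then, $O\big(m^2(L+\log(m/\varepsilon))\big)$ plants suffice, with an absolute constant. For the analytic time-varying families of Lemma~\ref{lem:width}(c) the argument gives $O(\log^2(1/\varepsilon))$ plants, with a constant depending on $m$, $L$ and the ellipse. We do not claim that this last order is sharp.
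\end{remark}

\subsection{Numerical Algorithm}\label{sec:alg}

Suppose that the problem has width $(D,\sigma)$, and fix $\lambda>(D+2)\sigma^2$. The following procedure applies to any $\ACal$.
\begin{enumerate}
\item Start from a vector $\mu$ that uses one plant.
\item Compute $u_\mu$ and $V(\mu)$ from~\eqref{eq:ric}. If $\gap(\mu)\le4\lambda$, stop.
\item Choose a plant $\beta$ with $\gamma:=J^\beta(u_\mu)-V(\mu)\ge\frac12\gap(\mu)$. Put $s=\gamma/(2c_0)$ and $\nu=(1-s)\mu+s\mathbf 1_\beta$, where $\mathbf 1_\beta$ is the unit weight on $\beta$.
\item If $\nu$ uses $D+2$ plants, let $w$ minimize $\|\sum w_\alpha\nabla J^\alpha(u_\mu)\|$ among the unit vectors with zero sum supported on these plants. Replace $\nu$ by an endpoint of the segment $(\nu+\RE w)\cap\SCal$, choosing the one where $F_\mu$ is larger.
\item Replace $\mu$ by $\nu$ and return to step~2.
\end{enumerate}

\begin{proposition}\label{prop:alg}
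Every vector $\mu$ in step~2 uses at most $D+1$ plants, and the procedure stops after at most $72c_0/\lambda$ updates.
\end{proposition}

\begin{proof}
Relations~\eqref{eq:minorant} and~\eqref{eq:direction} hold for every $\mu\in\SCal$ and any $\ACal$. In step~3 we have $2\lambda<\gamma\le c_0$, so $0<s\le\frac12$. Moreover $J_\nu(u_\mu)=V(\mu)+s\gamma$, $\nabla J_\nu(u_\mu)=s\nabla J^\beta(u_\mu)$ and $|\nu|^2\ge|\mu|^2-2s$. Hence
\[
 F_\mu(\nu)-F(\mu)\ge s(\gamma-\lambda)-\frac{c_0s^2}2\ge\frac{\gamma^2}{8c_0}\ge\frac{\gap(\mu)^2}{32c_0}\;.
\]
By~\eqref{eq:direction}, $F_\mu$ is convex on the segment in step~4. That step thus removes a plant without decreasing $F_\mu$. By~\eqref{eq:minorant}, each update increases $F$ by at least $\gap(\mu)^2/(32c_0)$.

Let $E=V^*+2\lambda-F(\mu)$. We always have $E\ge\lambda$, and before termination $E\le\gap(\mu)+2\lambda\le\frac32\gap(\mu)$. An update therefore decreases $E$ by at least $E^2/(72c_0)$, and so increases $1/E$ by at least $1/(72c_0)$. Since $0<1/E\le1/\lambda$, the claim follows.
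\end{proof}

\begin{remark}
For finite $\ACal$, steps~2 and~3 require one simulation of each plant. For infinite $\ACal$ they require a search for a nearly worst plant. That search is in general a nonconvex problem, and its cost is not estimated here.
\end{remark}

\section{Extremal examples}\label{sec:ex}

This section constructs the families used in Theorem~\ref{th:sharp}(ii). In both of them $R=I$, and $C$ denotes constants that depend only on $m$. The plants are arranged in a cycle, so that their gradients cancel only if all of them are present.

\begin{lemma}\label{lem:cycle}
Let $\ACal=\{1,\dots,M\}$, with indices read modulo $M$. Suppose that the costs $J^j$ have Hessians at most $3I$ and take the same value at some $\bar u\in\UCal$. Suppose also that $\nabla J^j(\bar u)=r_j-r_{j+1}$, where
\[
 \Big\|\sum_jw_jr_j\Big\|\ge\rho\max_j|w_j|\qquad\text{for all }w\in\RE^M\;.
\]
Then $u^*=\bar u$, and $\|u_\mu-u^*\|\ge\rho/(3M^2)$ whenever $\mu$ uses fewer than $M$ plants.
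\end{lemma}

\begin{proof}
For equal weights we have $\nabla J_\mu(\bar u)=0$, so $u_\mu=\bar u$ and the gap is zero. Thus $u^*=\bar u$. If some weight vanishes, another is at least $1/M$, and so $|\mu_j-\mu_{j-1}|\ge M^{-2}$ for some $j$. Then
\[
 3\|u_\mu-\bar u\|\ge\|\nabla J_\mu(\bar u)\|=\Big\|\sum_j(\mu_j-\mu_{j-1})r_j\Big\|\ge\rho M^{-2}\;.\qedhere
\]
\end{proof}

For $d\ge1$ and $\varsigma\in(0,1]$ we use the exponents
\begin{equation}\label{eq:exponents}
 \BCal_+=\{1+\varsigma i/d: i=1,\dots,d\}\;,\qquad\BCal=\BCal_+\cup(-\BCal_+)\;.
\end{equation}
If $\phi(t)=\e^{bt}p$ with $p\in\RE^m$, then $\theta\langle\phi,u\rangle$ is the final value of the scalar state
\begin{equation}\label{eq:scalar}
 \dot\pi=-b\pi+\theta\e^bp^\top u\;,\qquad\pi(0)=0\;.
\end{equation}

\begin{example}[Uniform switching]\label{ex:uniform}
Let $\varsigma=1$, $\theta=1/20$, and let $\delta$ be uniform with $N=8d$. Let $\phi_1,\dots,\phi_M$, with $M=2md$, be the functions $\e^{bt}p$, where $b\in\BCal$ and $p$ is a coordinate vector. Plant $j$ has one constant state equal to $1$, and the two states~\eqref{eq:scalar} associated with $\phi_j$ and $-\phi_{j+1}$. Take $Q=0$ and let $G$ be the $3\times3$ matrix of ones. Then~\eqref{eq:bounds} holds, and
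\[
 J^j(u)=\tfrac12\|u\|^2+\tfrac12\big(1+\theta\langle\phi_j-\phi_{j+1},u\rangle\big)^2\;.
\]
Lemma~\ref{lem:cycle} applies with $\bar u=0$ and $r_j=\theta\PCal\phi_j$. Lemma~\ref{lem:exp} in the Appendix, with $O=[0,1]$ and $r=0$, allows us to take $\rho=(Cd)^{-2d}$. After enlarging $C$, we obtain $\|u_\mu-u^*\|\ge(Cd)^{-2d}$ whenever a plant is not used.
\end{example}

\begin{example}[Uniform switching with $m$ interruptions]\label{ex:general}
Divide $[0,1]$ into consecutive intervals $O_0,I_1,O_1,\dots,I_m,O_m$ of length $\ell=1/(2m+1)$. Let $\tau_0=\ell/(m+2)$, and let $h$ be $\tau_0$ divided by a positive integer. The sequence $\delta$ has step $h$ in every $O_i$, while every $I_i$ is a single sampling interval. The interruptions $I_i$ will make the second sum in~\eqref{eq:taylor} distinguishable from the first.

\emph{Step 1: the intended optimal control.}
Let $f$ have the components $(1-t)^l/l!$, $l=1,\dots,m$, so that $\|f\|\le1$. For $\eta\in(0,1/8]$, let $\bar u$ minimize $\frac12\|u\|^2+\frac\eta2\|\ICal u\|^2-\langle f,u\rangle$ over $\UCal$, and put $y=\ICal\bar u$. Then
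\begin{equation}\label{eq:base}
 \bar u+\eta\PCal\ICal^*y=\PCal f\;,\qquad\|y\|\le\|\bar u\|\le1\;.
\end{equation}
Test this equation with the derivative of the hat function at an interior node $t_k$ of $O_i$. With $y_k=y(t_k)$, we find that
\[
 (1-\eta h^2/6)(y_{k-1}+y_{k+1})-2(1+\eta h^2/3)y_k
\]
is a polynomial in $k$ of degree less than $m$. Define $\beta>0$ by
\[
 \cosh\beta h=\frac{1+\eta h^2/3}{1-\eta h^2/6}\;.
\]
Since $\cosh s\ge1+s^2/2$, we have $\beta^2\le2\eta\le1/4$.

Let $S_\tau$ be the shift $S_\tau g(t)=g(t+\tau)$, and put
\[
 \Lambda_\tau(s)=(s-1)^m(s-\e^{\beta\tau})(s-\e^{-\beta\tau})\;.
\]
Let $\ECal$ be the space of continuous functions $\RE\to\RE^m$ annihilated by $\Lambda_h(S_h)$. They are also annihilated by $\Lambda_{\tau_0}(S_{\tau_0})$, because $\tau_0$ is a multiple of $h$. Continuing the recursion for $y_k$ in both directions and interpolating linearly, we see that on each $O_i$ the function $y$ coincides with an element of $\ECal$.

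\emph{Step 2: the effect of the interruptions.}
For $a\in[1,2]$ let $\KCal_ay(t)=\int_0^t\e^{-a(t-s)}y(s)\,\mathrm ds$. If $\dot w+aw\in\ECal$, then $\Lambda_h(S_h)w$ is a multiple of $\e^{-at}$, and $\Lambda_h(\e^{-ah})\ne0$. So $w$ is a multiple of $\e^{-at}$ plus an element of $\ECal$. The same holds with $-a$ in place of $a$. Hence there are vectors $\gamma_i(a),\gamma_i^*(a)\in\RE^m$ such that
\begin{equation}\label{eq:split}
 \KCal_ay\in\e^{-at}\gamma_i(a)+\ECal\;,\qquad\KCal_a^*y\in\e^{at}\gamma_i^*(a)+\ECal\qquad\text{on }O_i\;.
\end{equation}
If $s_i$ is the left endpoint of $O_i$, then
\begin{equation}\label{eq:gamma}
 \gamma_i(a)=\e^{as_i}\,\frac{[\Lambda_{\tau_0}(S_{\tau_0})\KCal_ay](s_i)}{\Lambda_{\tau_0}(\e^{-a\tau_0})}\;,
\end{equation}
and there is a similar formula for $\gamma_i^*(a)$. In particular $|\gamma_i(a)|,|\gamma_i^*(a)|\le C$. The right-hand side of~\eqref{eq:gamma} is a continuous function of $(y,\beta,a)\in L^2\times[0,\frac12]\times[1,2]$, and this function does not involve $h$.

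Let $\Xi(a)$ be the $m\times m$ matrix with columns $\gamma_i(a)-\gamma_{i-1}(a)$. We compute its limit as $(\eta,h,a)\to(0,0,1)$. In this limit $\beta\to0$. By~\eqref{eq:base}, $\|y-\ICal\PCal f\|\le\eta$, and $\ICal\PCal f$ is the piecewise linear interpolant of $\ICal f$. Thus $y\to\ICal f+\sum_i\psi_i$, where $\psi_i$ vanishes outside $I_i$ and equals the chord of $\ICal f$ minus $\ICal f$ on $I_i$.

On all of $[0,1]$, the function $\KCal_1\ICal f$ is a polynomial of degree at most $m+1$ plus a multiple of $\e^{-t}$. For $\beta=0$ it therefore contributes the same amount to~\eqref{eq:gamma} for every $i$. The function $\KCal_1\psi_i$ vanishes to the left of $I_i$ and equals $\e^{-t}\int_{I_i}\e^s\psi_i(s)\,\mathrm ds$ to its right. So the $i$-th column of $\Xi$ tends to $\int_{I_i}\e^s\psi_i(s)\,\mathrm ds$.

The limit matrix is invertible. Indeed, let $c$ be orthogonal to all its columns. Then $c^\top\ICal f$ is neither strictly convex nor strictly concave on any $I_i$. Its second derivative $c^\top\dot f$ thus has $m$ zeros. Having degree less than $m$, it vanishes identically, and so $c=0$.

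We can therefore fix $\eta$, $\varsigma$ and $h_0$, depending only on $m$, such that
\begin{equation}\label{eq:Xi}
 |\Xi(a)^{-1}|\le C\qquad\text{for all }h\le h_0\text{ and }a\in[1,1+\varsigma]\;.
\end{equation}
Given $d$, take the largest permitted $h$ with $h\le h_0$ and $4(2d+m+3)h\le\ell$. Then $N\le1/h\le Cd$.

\emph{Step 3: independent perturbations.}
Consider the $dm^2$ quadratic functionals $\langle\ICal u,X\KCal_a\ICal u\rangle$, where $a\in\BCal_+$ and $X$ has one entry equal to $1$ and the others zero. Add the $2dm$ linear functionals $\langle\e^{bt}p,u\rangle$, where $b\in\BCal$ and $p$ is a coordinate vector. List all of them as
\[
 T_j(u)=q_j(u)+\langle\phi_j,u\rangle\;,\qquad q_j(u)=\langle\ICal u,X_j\KCal_{a_j}\ICal u\rangle\;,
\]
for $j=1,\dots,M=m(m+2)d$. Here either $\phi_j=0$, or $X_j=0$ and $a_j=1$. We claim that
\begin{equation}\label{eq:riesz}
 \Big\|\sum_jw_j\nabla T_j(\bar u)\Big\|\ge(Cd)^{-2d}\max_j|w_j|\;.
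\end{equation}

Collect the numbers $w_j$ into matrices $W_a$ and vectors $p_b$. The sum in~\eqref{eq:riesz} equals $\PCal g$, where
\[
 g=\sum_{a\in\BCal_+}\ICal^*\big(W_a\KCal_ay+W_a^\top\KCal_a^*y\big)+\sum_{b\in\BCal}\e^{bt}p_b\;.
\]
By~\eqref{eq:split}, on $O_i$ we have
\[
 g=\sum_{a\in\BCal_+}\Big(\e^{-at}\big[p_{-a}+W_a\gamma_i(a)/a\big]+\e^{at}\big[p_a-W_a^\top\gamma_i^*(a)/a\big]\Big)+g_i\;.
\]
Here $g_i$ is a primitive of an element of $\ECal$, so it is annihilated by $(S_h-1)\Lambda_h(S_h)$. Lemma~\ref{lem:exp}, with $r=m+3$, bounds every square bracket by $(Cd)^{2d}\|\PCal g\|$. Subtracting the first brackets for consecutive values of $i$ gives a bound of the same form for $W_a\Xi(a)$, and by~\eqref{eq:Xi} for $W_a$. The brackets for $i=0$ then give it for $p_{\pm a}$. This proves~\eqref{eq:riesz}.

\emph{Step 4: the costs.}
Put $\theta=\eta/20$, $f_j=-f+\theta(\phi_j-\phi_{j+1})$ and
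\begin{equation}\label{eq:costs}
\begin{split}
 U_j(u)&=\tfrac\eta2\|\ICal u\|^2+\theta\big(q_j(u)-q_{j+1}(u)\big)\;,\\
 J^j(u)&=\tfrac12\|u\|^2+U_j(u)+\tfrac12\big(1+\langle f_j,u-\bar u\rangle\big)^2+\tfrac12\omega_j^2\;.
\end{split}
\end{equation}
Since $0\le U_j(u)\le\eta\|u\|^2$, we can choose $\omega_j\in[0,1]$ with $U_j(\bar u)+\frac12\omega_j^2=\frac12$. All the costs then agree at $\bar u$. Their Hessians are at most $3I$, because $\|f_j\|\le1.1$. By~\eqref{eq:base},
\[
 \nabla J^j(\bar u)=\theta\nabla T_j(\bar u)-\theta\nabla T_{j+1}(\bar u)\;.
\]
Lemma~\ref{lem:cycle} and~\eqref{eq:riesz} now give $\|u_\mu-u^*\|\ge(Cd)^{-2d}$ whenever a plant is not used.

\emph{Step 5: the plants.}
It remains to realize~\eqref{eq:costs} by time-invariant plants with common $x_0$, $G$ and $Q$. Let $\xi=(\xi_0,\xi_1,\xi_2)\in\RE^{3m}$ start from zero and satisfy
\[
 \dot\xi_0=u\;,\qquad\dot\xi_1=\xi_0-a_j\xi_1\;,\qquad\dot\xi_2=\xi_0-a_{j+1}\xi_2\;.
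\]
Define the symmetric matrix $E_j$ by
\[
 \xi^\top E_j\xi=|\xi_0|^2+a_j|\xi_1|^2+a_{j+1}|\xi_2|^2-\xi_0^\top(\xi_1+\xi_2)+\tfrac1{10}\xi_0^\top(X_j\xi_1-X_{j+1}\xi_2)\;.
\]
Its off-diagonal part has norm at most $0.55\sqrt2<0.8$, so $0.2I\le E_j\le2.8I$. We have $a_j|\xi_1|^2-\xi_0^\top\xi_1=-\frac12\frac{\mathrm d}{\mathrm dt}|\xi_1|^2$, and likewise for $\xi_2$. Therefore
\[
 U_j(u)=\frac\eta2\int_0^1\xi^\top E_j\xi\,\mathrm dt+\frac\eta4\big(|\xi_1(1)|^2+|\xi_2(1)|^2\big)\;.
\]
The state of plant $j$ consists of three blocks. The first is $\sqrt\eta\,E_j^{1/2}\xi$, with running weight $I$ and no terminal weight. The second is $\sqrt{\eta/2}\,\xi$, with no running weight and with terminal weight $I$ on its last $2m$ coordinates. Together they produce $U_j$.

The third block has $m+5$ scalar states and no running weight. Two of them, $\pi_1$ and $\pi_2$, are the states~\eqref{eq:scalar} for $\phi_j$ and $-\phi_{j+1}$, with $b=0$ and $p=0$ for a zero function. The others satisfy
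\begin{gather*}
 \dot\chi=0\;,\qquad\dot\pi_0=\omega_j\chi\;,\qquad\dot\zeta_0=\zeta_1+(1-\langle f_j,\bar u\rangle)\chi\;,\\
 \dot\zeta_l=\zeta_{l+1}-u_l\quad(1\le l\le m)\;,\qquad\zeta_{m+1}:=0\;.
\end{gather*}
All of them start from zero, except that $\chi(0)=1$. Then $\pi_0(1)=\omega_j$ and $(\zeta_0+\pi_1+\pi_2)(1)=1+\langle f_j,u-\bar u\rangle$. The terminal form $(\zeta_0+\pi_1+\pi_2)^2+\pi_0^2$ thus produces the last two terms of $J^j$.

The order is $n=7m+5$. The data $x_0$, $G$, $Q$ do not depend on $j$, and $|x_0|=|Q|=1$, $|G|=3$, $|B^j|\le3$. The matrix $A^j$ is block diagonal. Its first block has norm at most $\sqrt{14}\,(2+\sqrt2)<13$, and the other two have norm at most $5$. Hence~\eqref{eq:bounds} holds.
\end{example}

\section{Conclusions}

A small convex term in the maximization over the simplex reduces the extended Riccati equation to a few plants, while the resulting control keeps a guarantee for the entire family. For bounded time-invariant families, the worst-case number of plants is sublogarithmic in the inverse accuracy, and its leading constant has been found. The constant is $m/2$ under uniform switching and $m(m+2)/4$ under arbitrary switching, and $m$ interruptions of a uniform sequence already produce the larger value.

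The selected plants depend on the initial state and, as in~\cite{MCP}, the control is open-loop. The sharp order for analytic time-varying families, and the constant for sequences with fewer than $m$ interruptions, are not determined here.

\section*{Appendix}

\begin{lemma}\label{lem:exp}
Let $O\subset[0,1]$ be an interval of length $\ell$ made up of sampling intervals of equal length $h$. Let $\BCal$ be as in~\eqref{eq:exponents}, let $\beta_1,\dots,\beta_r\in[-\frac12,\frac12]$, and assume $4(2d+r)h\le\ell$. Suppose that $g\in L^2(0,1)$ satisfies
\[
 g=\sum_{b\in\BCal}\e^{bt}c_b+g_0\qquad\text{on }O\;,
\]
where $c_b\in\RE^m$ and $g_0:\RE\to\RE^m$ is continuous and annihilated by $\prod_{i=1}^r(S_h-\e^{\beta_ih})$. Then
\[
 \max_b|c_b|\le(Cd)^{2d}\|\PCal g\|\;,
\]
where $C$ depends only on $\ell$, $\varsigma$ and $r$.
\end{lemma}

\begin{proof}
Fix $b\in\BCal$. Let $b_1,\dots,b_k$, with $k=2d-1+r$, list the other elements of $\BCal$ and the $\beta_i$. Choose a multiple $\tau$ of $h$ with $\ell/(4k)\le\tau\le\ell/(2k)$, and put $\Lambda=\prod_i(S_\tau-\e^{b_i\tau})$.

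Each factor $S_\tau-\e^{b_i\tau}$ is divisible by $S_h-\e^{b_ih}$, so $\Lambda$ annihilates $g_0$ and the other exponentials. It also commutes with averaging over the cells of the grid of step $h$. On the first half of $O$ it only involves values taken in $O$, and there
\[
 \Lambda\PCal g=c_b\,\PCal(\e^{bt})\prod_i(\e^{b\tau}-\e^{b_i\tau})\;.
\]
The $L^2$ norm of the left-hand side on that half is at most $(1+\e)^k\|\PCal g\|$. On the right-hand side, $\PCal(\e^{bt})\ge\e^{-2}$ and $|\e^{b\tau}-\e^{b_i\tau}|\ge\tau|b-b_i|/\e$. Hence
\[
 |c_b|\prod_i|b-b_i|\le(Ck)^k\|\PCal g\|\;.
\]
If $|b|=1+\varsigma j/d$, the elements of $\BCal$ with the same sign as $b$ contribute
\[
 (\varsigma/d)^{d-1}(j-1)!\,(d-j)!\ge\big(\varsigma/(2d)\big)^{d-1}(d-1)!\ge C^{-d}
\]
to the product. Every other factor is at least $\frac12$. Since $k\le2d+r$ and $d^r\le C^d$, the bound follows.
\end{proof}

\end{document}
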